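# Two learning market makers sustain a spread and three do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let $N$ market makers compete under price priority, each running the maximum-likelihood algorithm of Cao, Šiška, Szpruch and Treetanthiploet for the ergodic Avellaneda–Stoikov model. With two makers the estimates of price sensitivity converge almost surely to a common limit. For large inventory limits the resulting spread is close to $1-\ln 2$ times the monopoly spread. With three or more makers every estimate converges to the algorithm's upper truncation level, however high it is set. If the truncation and the inventory penalty are removed, spreads vanish polynomially fast, and for three makers we find the exact exponent. The results hold from every initial condition and for every inventory limit of at least three units.

## 1. Introduction

A market maker who does not know how strongly liquidity takers respond to price can learn it while trading. Cao, Šiška, Szpruch and Treetanthiploet [6] propose fitting the fill probability $e^{-\kappa\delta}$ of a quote at depth $\delta$ by maximum likelihood, and then posting the ergodic optimal quotes for the fitted $\kappa$. They obtain a regret bound of order $\ln^2T$.

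Their reason for learning online is that rival makers react to one's quotes. In their analysis, however, the rivals are absorbed into a fixed fill curve. We ask what happens when the rivals run the same algorithm.

### Competition between learners

A counting heuristic suggests the answer. Away from her inventory limits a maker quotes at depth about $1/\kappa$. Her model therefore predicts a fill probability of about $1/e$, whatever the value of $\kappa$. If she is filled less often, she raises her estimate and narrows her spread. In effect each maker demands a share $1/e$ of the order flow, and $2/e<1<3/e$.

This is not a proof. A tighter maker may take much more than her share, inventories change who has priority, and the estimator depends on the whole past. Inventory limits also reduce the share demanded, and for limits of one or two units the predicted collapse is false (Remark 5).

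### Existing literature

The quoting model goes back to Avellaneda and Stoikov [1], and its solution by an eigenvector to Guéant, Lehalle and Fernandez-Tapia [12]. Work on competition falls into three groups.

The first studies dealers who know the model. Ho and Stoll [13] showed how inventories determine which dealer has the best quote. Later work includes [4, 5, 14].

The second studies model-free learners. Cont and Xiong [7] observe tacit collusion among dealers trained by deep reinforcement learning, and Onger and Foscari [16] study learning in a repeated quoting game. The number of sellers is known to matter in Bertrand competition, both in experiments [9] and for no-regret learners [15].

The third group is the closest to this paper. Cooper, Homem-de-Mello and Kleywegt [8] and Baek, Farias and Wu [2] consider firms that fit a monopoly model and ignore their rivals. Their theorems concern linear demand without inventory, and the limiting prices can depend on the initial data. Rest points of such procedures are formalised by the Berk–Nash equilibrium of Esponda and Pouzo [10].

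### Our contributions

We know of no earlier global convergence theorem for competing learners who carry inventory under price priority. The proof has three ingredients.

First, we bound the market share of the makers with the widest quotes, without computing a stationary law. For example, the tighter of two makers trades at least three times as often as her rival, however small her advantage.

Second, when the estimates are close, total inventory is approximately an explicit birth–death chain. This gives the total drift of the estimators.

Third, we combine these facts using a smoothed minimum of the estimates, weighted by each maker's observed information.

Averaging over windows is standard in stochastic approximation [3]. The idea of following the set of extreme coordinates comes from the analysis of shortest-queue systems [11].

## 2. Main results

### 2.1. The market and the learning algorithm

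There are $N\ge2$ makers with inventories $q^i\in\{-Q,\dots,Q\}$ and running penalty $\phi q^2$, where $\phi\ge0$. Buy and sell market orders each arrive at rate $\lambda$, and we index time by orders.

Order $n$ is equally likely to be a buy or a sell. It carries a reservation depth $R_n$ with $\mathbb P(R_n>\delta)=e^{-\kappa^*\delta}$, and all these variables are independent. It trades one unit with the maker quoting the smallest depth on the relevant side, provided that this depth is below $R_n$. Ties are broken by any non-anticipating rule. For $N=1$ this is the symmetric model of [6].

**Quotes.** Given $\kappa$, put $\beta=e\kappa\phi/\lambda$. Let $(\mu,u)$ be the Perron eigenpair of

$$u(q-1)+u(q+1)-\beta q^2u(q)=\mu u(q),\qquad |q|\le Q,\tag{1}$$

with $u(\pm(Q+1))=0$, $u>0$ and $\sum u^2=1$. For $-Q\le k<Q$ set $s_k=\ln(u(k)/u(k+1))$. The optimal bid and ask depths of [6, Proposition 8 and Theorem 9] are

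$$\psi^{\kappa,-}(k)=\frac{1+s_k}{\kappa},\qquad \psi^{\kappa,+}(k+1)=\frac{1-s_k}{\kappa},\qquad \psi^{\kappa,-}(Q)=\psi^{\kappa,+}(-Q)=\infty .\tag{2}$$

A maker *buys at $k$* when her inventory moves from $k$ to $k+1$, and *sells at $k$* when it moves from $k+1$ to $k$.

**Estimates.** Maker $i$ meets order $n$ with the quotes (2) for her estimate $\kappa^i_{n-1}$. She records her depth $\delta^i_n$ on the relevant side and her fill indicator $Y^i_n$. Put

$$b(x)=\frac{x}{e^x-1},\qquad w(x)=x+b(x).$$

The regularised score of [6], multiplied by $\kappa$, is

$$H^i_n(\kappa)=b(\kappa\delta^i_0)-\kappa\delta^i_0+\sum_{m=1}^n\big[(1-Y^i_m)\,b(\kappa\delta^i_m)-Y^i_m\,\kappa\delta^i_m\big].\tag{3}$$

Here $\delta^i_0>0$ is a regularisation parameter, and terms with infinite depth are zero. The function $H^i_n$ is strictly decreasing and has one root. The estimate $\kappa^i_n$ is that root truncated to $[\underline K,\bar K]$.

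This is Algorithm 1 of [6], whose quadratic continuation of the likelihood beyond $\bar K$ does not affect the truncated root. The initial inventories, the initial estimates in $[\underline K,\bar K]$ and the $\delta^i_0$ are arbitrary.

**Assumption 1.** We have $Q\ge3$, $0<\underline K<\kappa^*<\bar K$ and $\bar K\phi Q^2\le(1-2/e)\lambda$. When $\phi=0$ we allow $\bar K=\infty$.

This assumption is in force throughout. Its last inequality keeps all depths positive, as the Bernoulli likelihood requires. The parameters of the main regret experiment in [6] satisfy it, and also satisfy the hypothesis on $\bar K$ in Theorem 2.

### 2.2. Long-run spreads

Put

$$B(q)=b(\kappa\psi^{\kappa,+}(q))+b(\kappa\psi^{\kappa,-}(q)),\qquad \bar b(s)=\tfrac12\big(b(1+s)+b(1-s)\big),\qquad \bar w=1+\bar b .$$

Call the inventories *balanced* if any two differ by at most one. For $|S|\le NQ$, let $q_1(S),\dots,q_N(S)$ be the balanced inventories with sum $S$. Write $\rho=\kappa^*/\kappa$, let $\pi$ be the probability law with $\pi(S)\propto\prod_iu(q_i(S))^{2\rho}$, and define

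$$G_N(\kappa)=\frac12\sum_S\pi(S)\sum_iB(q_i(S))-e^{-\rho}\sum_{S<NQ}\sqrt{\pi(S)\pi(S+1)}\;\bar w(s_{\lfloor S/N\rfloor}).\tag{4}$$

This function does not depend on $\bar K$. It is real analytic, because the Perron eigenvalue is simple.

**Theorem 2 (Two makers).** Let $N=2$ and $7\kappa^*\le\bar K<\infty$. Almost surely both estimates converge to a common limit $\kappa_\infty$, which is one of the finitely many zeros of $G_2$ in $(\kappa^*/\ln2,\,7\kappa^*)$. As $Q\to\infty$, uniformly over these zeros and the admissible $\phi$,

$$\kappa_\infty\to\frac{\kappa^*}{1-\ln2},$$

and the long-run fraction of orders executed tends to $2/e$.

By (2), a purchase and a sale at the same $k$ earn $2/\kappa$ together. For large $Q$ the two makers therefore jointly collect about $2(1-\ln2)\approx61\%$ of the monopoly spread income $2\lambda/(e\kappa^*)$.

**Theorem 3 (Three or more makers).** Let $N\ge3$. Almost surely $\kappa^i_n\to\bar K$ for every $i$. If $\bar K=\infty$, there is a constant $c>0$ such that almost surely $\min_i\kappa^i_n\ge n^c$ for all large $n$.

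The limiting quotes thus do not depend on $\kappa^*$ at all.

For $\phi=0$ we have $u(q)\propto\cos\frac{\pi q}{2Q+2}$, so $x_k=1+s_k$ does not depend on $\kappa$. Let $\omega_{-Q}=\frac12$ and $\omega_k=1$ otherwise, and put

$$\Psi(\theta)=(N-1)\sum_{k=-Q}^{Q-1}\omega_k\int_0^1b(x_kt^{-\theta})\,dt-\frac{2Q}{1-\theta}.$$

**Theorem 4 (Rate of collapse).** Let $N\ge3$, $\phi=0$ and $\bar K=\infty$. Then $\Psi$ has a unique zero $\theta\in(0,1)$. If $N=3$, then almost surely

$$\frac{\kappa^i_n}{\kappa^j_n}\to1\qquad\text{and}\qquad \kappa^i_n=n^{\theta+o(1)}\qquad\text{for all }i,j .$$

If $N\ge4$, the second conclusion holds almost surely on the event that the first does.

For $N=3$ and $Q\to\infty$, the exponent tends to the root of $2(1-\theta)\int_0^1b(t^{-\theta})\,dt=1$, which is about $0.091$. The collapse with three makers is therefore slow.

**Remark 5.** The condition $Q\ge3$ in Theorem 3 is sharp. Take $N=3$, $\phi=0$ and $Q\in\{1,2\}$. In the notation of Appendix A.5, $G_3(\kappa)\to2T_{3Q}/(6Q+1)$ as $\kappa\to\infty$, with $T_{3Q}\approx-0.517$ and $-0.058$ respectively. Identity (7) below does not use $Q\ge3$, and it rules out convergence to any large finite $\bar K$.

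We now collect the results needed for the theorems. The lemmas are proved in Appendix A.

#### Step 1: Priority and the motion of the estimates

The function $b$ is decreasing and convex. Hence $0.5819<b(1)\le\bar b(s)\le\bar b(1)<0.6566$ for $|s|\le1$.

**Lemma 6.** For $\kappa\in[\underline K,\bar K]$ the following hold.

1. We have $s_{-1-k}=-s_k$ and $0<s_0<\dots<s_{Q-1}<1$. Moreover $s_0<0.5$ and $s_{Q-1}>0.6$.
2. Each $s_k$ is $1$-Lipschitz in $\ln\kappa$, and every finite depth is strictly decreasing in $\kappa$.
3. We have $2\min_qB(q)\ge\max_k\bar w(s_k)+0.01$.

This gives two priority rules. The second uses compactness, or scale invariance when $\phi=0$.

- **(P1)** If $\kappa^i>\kappa^j$, $q^i\le q^j$ and $q^i<Q$, then $i$ has a strictly better bid than $j$.
- **(P2)** There is $\eta_0>0$ such that the same holds if $\kappa^i\ge e^{-\eta_0}\kappa^j$ and $q^i<q^j$.

The rules for asks follow by changing the sign of the inventories.

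We split the orders into consecutive *windows* $\{n+1,\dots,n+L\}$ with $L=\lceil n^{2/3}\rceil$. The sum of $L/n$ over windows diverges. From now on, statements hold almost surely for all large $n$, and $c,C$ denote deterministic positive constants.

By Azuma's inequality, a martingale with bounded increments is $O(n^{3/5})$. On any part of a window we may therefore replace a count by the sum of its conditional probabilities, with error $o(L)$. We use only finitely many such martingales.

Put $z^i_n=\ln\kappa^i_n$, $\;g_n=\max_iz^i_n-\min_iz^i_n$ and $J^i_n=-\kappa^i_n(H^i_n)'(\kappa^i_n)$. Put also

$$x^i_m=\kappa^i_{m-1}\delta^i_m,\qquad \xi^i_m=b(x^i_m)-Y^i_m\,w(x^i_m).$$

Let $\Xi^i$ be the sum of $\xi^i_m$ over a window. Let $V^i$ be the number of trades of maker $i$ in that window, and $V^i_k$ the number of those made at $k$. A set used as a superscript denotes a sum over its members, and $V=\sum_iV^i$.

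**Lemma 7.** Eventually $\kappa^i_n>\underline K$, and

$$|z^i_{n+1}-z^i_n|\le\frac{C\ln n}{n},\qquad \frac{cn}{\ln n}\le J^i_n\le Cn,\qquad |J^i_{n+1}-J^i_n|\le C\ln n .$$

If $\bar K<\infty$, the logarithms may be omitted. If $\kappa^i<\bar K$ at both ends of a window, then

$$J^i_n\,(z^i_{n+L}-z^i_n)=\Xi^i+o(L).$$

In particular each $z^i$ varies by $O(n^{-1/3}\ln n)$ within a window. A maker's purchases and sales at $k$ alternate. Evaluating $B$ and $s_k$ at $\kappa^i_n$, we obtain

$$\Xi^i=\frac12\sum_{m=n}^{n+L-1}B(q^i_m)-\sum_k\bar w(s_k)V^i_k+o(L).\tag{5}$$

#### Step 2: Market shares

Call a nonempty set $A$ of makers *trailing* in a window if $z^j_n+n^{-1/5}\le z^i_n$ for all $j\in A$ and $i\notin A$. Then $\kappa^j<\kappa^i$ throughout the window.

**Lemma 8.** If $A$ is a proper trailing set, then $V^A\le|A|V/4+o(L)$. If moreover $N=3$ and $|A|=1$, then $V^A\le V/5+o(L)$.

A *bottom cluster* is a trailing set whose members satisfy $z^j_n\le\min_iz^i_n+n^{-1/20}$. *Top clusters* are defined in the same way with $-z$ in place of $z$. The set of all makers is a cluster exactly when $g_n\le n^{-1/20}$.

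Within a cluster the coefficients in (5) agree up to $o(1)$. Since $V\le L$, Lemma 8 and part 3 of Lemma 6 give

$$\Xi^A\ge L/500\qquad\text{for every proper bottom cluster }A.\tag{6}$$

#### Step 3: Close estimates and envelopes

**Lemma 9.** In a window with $g_n\le\eta_0/2$, the inventories are balanced after $o(L)$ orders. With $\kappa=\min_i\kappa^i_n$, the fraction of orders that find total inventory $S$ is $\pi(S)+O(g_n)+o(1)$, and

$$\sum_i\Xi^i=\big(G_N(\kappa)+O(g_n)+o(1)\big)L .$$

Suppose that all estimates converge to a common finite limit $\kappa_\infty$. Then $H^i_n(\kappa^i_n)=\sum_{m\le n}\xi^i_m+o(n)$. The lower truncation is eventually inactive, so

$$G_N(\kappa_\infty)=\lim_{n\to\infty}\frac1n\sum_iH^i_n(\kappa^i_n)\ge0,\quad\text{with equality if }\kappa_\infty<\bar K.\tag{7}$$

**Lemma 10.** On $[\underline K,\bar K]$ the following hold.

1. If $N\ge3$, then $G_N\ge c>0$.
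2. We have $G_2>0$ for $\rho\ge\ln2$, and $G_2<0$ for $\rho\le1/7$.
3. As $Q\to\infty$, we have $G_2\to2b(1)-w(1)e^{-\rho}$ and, for $N=2$, $\sum_S\sqrt{\pi(S)\pi(S+1)}\to1$. The convergence is uniform over $\rho\in[1/7,\ln2]$ and the admissible $\phi$.

The bounds above control sums of the $\Xi^i$, whereas each estimate moves by about $\Xi^i/J^i$. The next lemma accounts for the unequal $J^i$.

**Lemma 11.** There is a sequence $\underline z_n=\min_iz^i_n+o(1)$ with the following property. Fix $\varepsilon>0$. In windows with $\min_i\kappa^i_n\le\bar K-\varepsilon$,

$$\underline z_{n+L}-\underline z_n=\frac1{\mathcal J}\Big(\sum_Ap_A\,\Xi^A+o(L)\Big),$$

where $0<\mathcal J\le Cn$ and $(p_A)$ is a probability vector on the bottom clusters. The same holds for a sequence $\overline z_n=\max_iz^i_n+o(1)$ and the top clusters, in windows with $\max_i\kappa^i_n\le\bar K-\varepsilon$.

By Lemma 7, the increments of both sequences over windows tend to zero.

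#### Step 4: Proofs of the theorems

*Proof of Theorem 3.* By (6) and Lemmas 9 and 10, every bottom cluster has $\Xi^A\ge cL$. Hence $\underline z$ gains at least $cL/n$ in each window with $\min_i\kappa^i_n\le\bar K-\varepsilon$. Its increments vanish and $\sum L/n=\infty$, so $\liminf_n\min_i\kappa^i_n\ge\bar K-\varepsilon$. If $\bar K=\infty$, summing over windows gives $\underline z_n\ge c\ln n-O(1)$. ∎

*Proof of Theorem 2.* Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $\min_i\kappa^i_n$. Suppose that $\kappa_-<\kappa_+$.

If $G_2\ge c$ on a compact subinterval of $(\kappa_-,\kappa_+)$, then $\underline z$ increases whenever the minimum lies there. The minimum could then not cross that interval downwards infinitely often. Hence $G_2\le0$ on $[\kappa_-,\kappa_+]$.

Lemma 9 now gives $\Xi^1+\Xi^2\le(Cg_n+o(1))L$ when $g_n\le\eta_0/2$. Take $\eta>0$ small. In a window with $n^{-1/5}\le g_n\le\eta$, inequality (6) shows that $\Xi^i>0$ for the trailing maker and $\Xi^i<0$ for the other. By Lemma 7, $g$ decreases over such a window, provided that both estimates stay below $\bar K$.

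Since $G_2$ is analytic and not identically zero, it is negative at some $e^y\in(\kappa_-,\kappa_+)$. Shrink $\eta$ so that $I=[y-3\eta,y+3\eta]$ lies in $(\ln\kappa_-,\ln\kappa_+)$, and so that $\Xi^1+\Xi^2\le-cL$ whenever both $z^i_n$ lie in $I$. By (6), every top cluster in such a window has $\Xi^A\le-cL$, and so $\overline z$ decreases.

It follows that once

$$g_n\le\eta\qquad\text{and}\qquad\overline z_n\le y+2\eta$$

hold at the start of a late window, they hold at the start of every later one.

They do hold at some late window. Indeed, $\underline z$ crosses $y$ downwards infinitely often. In a window where $\underline z$ decreases, (6) forces the set of both makers to be a cluster. At such a crossing we thus have $g_n=o(1)$ and $\overline z_n=y+o(1)$. This gives $\ln\kappa_+\le y+2\eta$, a contradiction.

So the minimum converges. If its limit is $\bar K$, both estimates converge to $\bar K$. If its limit is smaller, suppose that $g_n\ge2\varepsilon$ infinitely often. The steps are $O(1/n)$, so each time $g\ge\varepsilon$ throughout $[n,(1+c\varepsilon)n]$. By (6), $\underline z$ gains a fixed amount over that interval, which contradicts its convergence.

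In both cases the estimates have a common limit. By (7) and Lemma 10, it is a zero of $G_2$ in the stated interval.

Finally, $b(1)/w(1)=1/e$, so part 3 of Lemma 10 gives $e^{-\rho}\to2/e$ at the zeros. By Lemma 9 the executed fraction converges to $e^{-\rho}\sum_S\sqrt{\pi(S)\pi(S+1)}$, which tends to $2/e$. ∎

*Proof of Theorem 4.* By Theorem 3, all finite depths tend to zero. Up to $o(1)$ in its transition probabilities, total inventory is then a simple random walk on $\{-NQ,\dots,NQ\}$ with outward steps suppressed at the ends. The counting argument of Appendix A.4 shows that its occupation of each window is asymptotically uniform. Hence $V/L\to2NQ/(2NQ+1)$.

*Synchronisation for $N=3$.* Here $V\ge\frac{18}{19}L-o(L)$. The function

$$y\mapsto b(-\ln y)=\int_0^1\frac{y\,dt}{t+(1-t)y}$$

is increasing and concave. By (1), the two fill probabilities $e^{-\kappa\psi^{\kappa,\pm}(q)}$ sum to $\mu/e<2/e$. Therefore $B\le2b(1)$.

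By Lemma 8, a top cluster $A$ makes at least $V/2-o(L)$ trades if $|A|=1$, and at least $4V/5-o(L)$ if $|A|=2$. By (5), $\Xi^A/L$ is then at most

$$b(1)-\tfrac{9}{19}w(1)+o(1)\qquad\text{or}\qquad 2b(1)-\tfrac{72}{95}w(1)+o(1),$$

respectively. Both are below $-0.03$. Together with (6), this shows that $\overline z-\underline z$ falls by at least $cL/n$ whenever $g_n>n^{-1/20}$. Thus $g_n\to0$.

*Frequencies.* Now let $N\ge3$ and assume $g_n\to0$. Among the makers with $x^i_m=x_k$, let $F_m(k)$ count those who are filled and $M_m(k)$ those who are not. We have $x^i_m=x_k$ when a sell order meets inventory $k$ or a buy order meets inventory $-k$.

Put $p=N/(2NQ+1)$. Under the uniform law on balanced states, the mean number of makers at a given level is $Np$ in the interior and $(N+1)p/2$ at a limit. Fills with $x^i_m=x_k$ have frequency $p$. By Lemma 9, $F_m(k)$ and $M_m(k)$ therefore have Cesàro means $p$ and $(N-1)\omega_kp$.

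Since $\sum_kx_k=2Q$, the same count in (4) gives the deterministic identity $p\Psi(0)=\lim_{\kappa\to\infty}G_N(\kappa)$. This is positive by Lemma 10. The function $\Psi$ is continuous, strictly decreasing, and tends to $-\infty$ at $1$. So it has a unique zero $\theta\in(0,1)$.

*The exponent.* Take $\theta'\in(\theta,1)$ and suppose that $\kappa^1_nn^{-\theta'}$ is unbounded. At its record times $n$, we have $\kappa^1_n/\kappa^1_m\ge(n/m)^{\theta'}$ for all $1\le m\le n$. For $m\ge m_0(\varepsilon)$ this gives

$$\kappa^i_n\delta^i_m\ge(1-\varepsilon)\,x^i_m\,(n/m)^{\theta'} .$$

Each term of (3) decreases in $\kappa\delta$ and is at most $1$. Summing the equations $H^i_n(\kappa^i_n)=0$ over $i$ yields

$$0\le\frac1n\sum_{m\le n}\sum_k\Big[M_m(k)\,b\big((1-\varepsilon)x_k(n/m)^{\theta'}\big)-F_m(k)(1-\varepsilon)x_k(n/m)^{\theta'}\Big]+o(1).$$

The counts are bounded and $t^{-\theta'}$ is integrable on $(0,1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $0\le p\Psi(\theta')$, which is false.

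For $\theta'\in(0,\theta)$, suppose that $\liminf\kappa^1_nn^{-\theta'}=0$ and use record lows. The regulariser and the terms with $m<m_0$ are then $O(n^{\theta'})=o(n)$. The reversed inequalities give $0\ge p\Psi(\theta')$, which is also false. ∎

## 3. Conclusion

The algorithm of [6] is consistent for a single maker. Among rivals running the same algorithm, its long-run behaviour depends on their number. Two makers settle at a spread set by the takers' price sensitivity, while three or more end at a spread set by the truncation level.

We have not proved that the ratios of the untruncated estimates tend to one for $N\ge4$, so the exact exponent is conditional in that case. We have also not proved that $G_2$ has only one zero for each $Q$. Unequal buy and sell arrival rates remain to be studied.

## Appendix A. Proofs

### A.1. Proof of Lemma 6

*Part 1.* The vector $u$ is even by uniqueness, so $s_{-1-k}=-s_k$. With $s_Q=+\infty$, equation (1) reads

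$$e^{s_{q-1}}+e^{-s_q}=\mu+\beta q^2,\qquad 0\le q\le Q.\tag{8}$$

Suppose that $s_k\le s_{k-1}$ for some $0\le k<Q$. Comparing (8) at $k$ and $k+1$ gives $s_{k+1}\le s_k$. By induction $s_Q<\infty$, which is false. So $s_k$ is strictly increasing and $s_0>0$.

The Rayleigh principle, with test vectors supported on $|q|\le M\le Q$, gives

$$2\cos\frac{\pi}{2M+2}-\beta M^2\le\mu<2.\tag{9}$$

By Assumption 1, $\beta Q^2\le e-2$. Hence $e^{s_{Q-1}}=\mu+\beta Q^2$ lies in $[2\cos\frac\pi8,\,e)$, and so $0.6<s_{Q-1}<1$. Equation (8) at $q=0$ and $q=1$ gives $e^{s_0}-2e^{-s_0}\le\beta<0.08$, so $s_0<0.5$.

*Part 2.* This is immediate if $\phi=0$. Otherwise let primes denote derivatives in $\beta$, so that $\mu'=-\sum q^2u(q)^2$. Differentiate (8), multiply by $u(q)^2$, and sum over $q>k$, where $k\ge0$:

$$u(k)u(k+1)\,s_k'=\sum_{q>k}(q^2+\mu')u(q)^2 .$$

This is nonnegative, because conditioning the law $u^2$ on $|q|>k$ raises the mean of $q^2$.

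Put $\bar r=\sum_qe^{-s_q}u(q)^2$. Equation (1) gives $\mu-\beta\mu'=2\bar r$. Substituting for $\beta q^2u(q)$ from (1), we get

$$\beta\,u(k)u(k+1)\,s_k'=u(k)u(k+1)+2\sum_{q>k}(e^{-s_q}-\bar r)u(q)^2 .$$

The last sum is nonpositive because $e^{-s_q}$ decreases in $q$. Thus $0\le\kappa\partial_\kappa s_k\le1$ for $k\ge0$. Since $0<s_k<1$, both depths $(1\pm s_k)/\kappa$ strictly decrease. Negative $k$ follow by symmetry.

*Part 3.* The maximum of $\bar w(s_k)$ is attained at $s=s_{Q-1}$ and is below $1.657$. There are three cases.

- For $0<|q|<Q$, we have $2B(q)\ge2b(1)+2b(2)>1.78$.
- For $q=0$, we have $2B(0)>4b(1.5)>1.72$.
- For $|q|=Q$, we have $2B(q)-\bar w(s)=\frac12\big(3b(1-s)-b(1+s)-2\big)$. This increases in $s$ and exceeds $0.017$ at $s=0.6$. ∎

### A.2. Proof of Lemma 7

We drop the index $i$. Finite values of $x_m$ lie in $[c,2]$. The maker always quotes on at least one side, so $\delta_m$ is finite with conditional probability at least $\frac12$.

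*The lower truncation.* We have $Y_m\le\mathbf 1\{R_m>\delta_m\}$. The $m$-th term of $H_n(\underline K)$ is therefore at least

$$b(\underline K\delta_m)-\mathbf 1\{R_m>\delta_m\}\,w(\underline K\delta_m).$$

Given the past and a finite $\delta_m$, this has mean $w(\underline K\delta_m)(e^{-\underline K\delta_m}-e^{-\kappa^*\delta_m})\ge c\delta_m$ and variance at most $C\delta_m$.

Since $H_n(\kappa)\le n+1-\kappa\delta_0$, we have $\kappa_n\le Cn$. So $\delta_m\ge c/m$, and the finite depths have a divergent sum. The martingale strong law gives $H_n(\underline K)\to\infty$. Hence $\kappa_n>\underline K$ eventually.

*The case $\bar K<\infty$.* Finite depths lie in a compact subset of $(0,\infty)$. Each contributes between $c$ and $C$ to $-\kappa H_n'(\kappa)$, throughout $[\underline K,\bar K]$. Also $H_{n+1}-H_n$ is bounded there. This gives $cn\le J_n\le Cn$ and $|z_{n+1}-z_n|\le C/n$.

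*The case $\bar K=\infty$.* Put $P_n=\delta_0+\sum_{m\le n}Y_m\delta_m$. The score equation reads

$$W_n:=\kappa_nP_n=b(\kappa_n\delta_0)+\sum_{m\le n}(1-Y_m)b(\kappa_n\delta_m)\le n+1 .$$

If $\kappa_{n+1}\ge\kappa_n$, then $W_n\kappa_{n+1}/\kappa_n\le W_{n+1}\le W_n+1$. Otherwise $W_{n+1}\ge W_n$, and so $\kappa_n/\kappa_{n+1}\le P_{n+1}/P_n\le1+2/W_n$. Hence $W$ is nondecreasing and $|z_{n+1}-z_n|\le2/W_n$. Since $P$ is nondecreasing, we also have $\kappa_n/\kappa_m\le W_n/W_m$ for $m\le n$.

At least $n/3$ of the orders in $(n,2n]$ meet a finite quote. One of the following therefore holds.

- At least $n/6$ of them are filled. Each fill multiplies $P$ by at least $1+c/W_{2n}$. Since $\delta_0\le P\le Cn$, we get $W_{2n}\ge cn/\ln n$.
- At least $n/6$ of them are not filled. Then either $W_{2n}\ge4W_n$, or each of them contributes at least $b(8)$ to $W_{2n}$.

Thus $W_{2n}\ge\min(4W_n,\,cn/\ln n)$. Iterating along powers of two gives $W_n\ge cn/\ln n$ eventually. Since $b$ decreases, $J_n\ge W_n$.

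*Linearisation.* In both cases $\kappa_nP_n\le Cn$, and $xb'(x)$ and $x^2b''(x)$ are bounded. So the first two derivatives of $H_n$ in $\ln\kappa$ are $O(n)$ within a factor $2$ of $\kappa_n$. This gives the remaining bounds on $J$. With $\Delta=L\ln n/n$, Taylor's formula gives

$$0=H_{n+L}(\kappa_{n+L})=-J_n(z_{n+L}-z_n)+\Xi+O(n\Delta^2+L\Delta).$$

The error is $o(L)$. ∎

### A.3. Proof of Lemma 8

Let $j\in A$ and $i\notin A$. By (P1), $j$ buys only when $q^i>q^j$ and sells only when $q^i<q^j$. Each trade of $j$ thus lowers $|q^i-q^j|$ by one, and so $V^j\le V^i+2Q$. Averaging over $i$ and $j$ gives $V^A\le|A|V/N+O(1)$. This settles $N\ge4$.

*Reversals.* Say that a trade is *reversed* if the next trade in the market has the opposite direction. Fix a maker $i$ and a level $k$. Evaluate $\rho$ and $s_k$ at $\kappa^i_n$, and put

$$r=\frac{e^{\rho s_k}}{e^{\rho s_k}+e^{-\rho s_k}}.$$

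This is bounded away from $0$ and $1$.

When $i$ buys at $k$, her bid was the best. Until the next trade, all bid depths are therefore at least $(1+s_k)/\kappa^i_n-o(1)$. Her own ask depth is $(1-s_k)/\kappa^i_n+o(1)$. At each order in that period, conditionally on the past,

$$(1-r)\,\mathbb P(\text{a maker sells})\ge r\,\mathbb P(\text{a maker buys})-o(1).$$

Sum this over the window. Up to $o(L)$ trades, a fraction at least $r$ of her purchases at $k$ is reversed. Likewise a fraction at least $1-r$ of her sales at $k$ is reversed. Both statements remain true if we count only the trades that leave the inventory vector in a given set.

*One maker outside $A$, with $N\in\{2,3\}$.* Call her maker $1$ and fix $k$. Let $h$ be the number of makers in $A$ with inventory above $k$. It can rise only while $q^1>k$, and fall only while $q^1\le k$.

Let $U^+$ count the purchases of maker $1$ at $k$ made when $h=0$. Let $U^-$ count her sales at $k$ made when $h=N-1$. Let $D^+$ and $D^-$ count the departures of $h$ from $0$ and from $N-1$, respectively.

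When $h$ enters $0$ we have $q^1\le k$, and when it leaves $0$ we have $q^1>k$. So a purchase counted in $U^+$ occurs in between. The last such purchase is not reversed, since by (P1) the reversal would go to maker $1$ and return her to $k$. The argument for sales is symmetric. Hence

$$D^+\le(1-r)U^++o(L),\qquad D^-\le rU^-+o(L).\tag{10}$$

If $N=3$, then $V^A_k=2(D^++D^-)+O(1)$ and $2U^\pm\le V^1_k+1$. So (10) gives $V^A_k\le V^1_k+o(L)$. Summing over $k$ gives $V^A\le V/2+o(L)$.

If $N=2$, then $D^\pm=D+O(1)$, where $D=V^2_k/2$. During each complete spell with $h=1$, maker $1$ sells at $k$ once more than she buys there. Counting her purchases and using (10),

$$\tfrac12V^1_k=U^++U^--D+O(1)\ge\Big(\frac1{1-r}+\frac1r-1\Big)D-o(L)\ge3D-o(L).$$

Summing over $k$ gives $V^2\le V/4+o(L)$.

*The case $N=3$ and $A=\{3\}$.* Put $\Phi=|q^1-q^3|+|q^2-q^3|$. A trade of maker $3$ lowers $\Phi$ by $2$, and any other trade changes it by $\pm1$. Let $D$ now count the trades that lower it by $1$. Since $\Phi$ is bounded,

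$$V^1+V^2-2D=2V^3+O(1).\tag{11}$$

Suppose that a trade of $i\in\{1,2\}$ raises $\Phi$ and is reversed. By symmetry, say she buys at $k$, so that $q^3\le k$. By (P1), every other maker with inventory at most $k$ had an estimate at most $\kappa^i$ at that moment. By (P2), such a maker has a worse ask than $i$ afterwards. So the reversal is made by a maker with inventory above $k$, and it is counted in $D$.

Thus, for every reversed trade of maker $1$ or $2$, either that trade or the next is counted in $D$. Each maker's purchases and sales at each $k$ alternate, so there are at least $\frac12(V^1+V^2)-o(L)$ such reversed trades. Each trade counted in $D$ is used at most twice. Hence $2D\ge\frac12(V^1+V^2)-o(L)$, and (11) gives $4V^3\le V^1+V^2+o(L)$. ∎

### A.4. Proof of Lemma 9

By the Borel–Cantelli lemma, the first $\sqrt n$ orders of every late window contain $2NQ$ consecutive sell orders with $R_m>2/\underline K$. After them all inventories equal $Q$.

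By (P2), every purchase in the window is made by a maker with least inventory, and every sale by one with greatest inventory. The inventories therefore stay balanced.

With $k=\lfloor S/N\rfloor$, the moves $S\to S+1$ and $S+1\to S$ then have conditional probabilities

$$\tfrac12e^{-\rho(1+s_k)}\qquad\text{and}\qquad\tfrac12e^{-\rho(1-s_k)},$$

up to $O(g_n)+o(1)$. These are bounded below, and $\pi$ satisfies detailed balance for them.

The numbers of the two moves differ by at most one. So the occupation frequencies satisfy detailed balance up to $O(g_n)+o(1)$, and hence equal $\pi$ to that accuracy. Each of the two moves has frequency $\frac12e^{-\rho}\sqrt{\pi(S)\pi(S+1)}$, with the same error. Summing (5) over the makers gives (4). ∎

### A.5. Proof of Lemma 10

The law $\pi$ is even and nonincreasing in $|S|$. Since $\sum_S\sqrt{\pi(S)\pi(S+1)}\le1$,

$$G_N\ge\tfrac N2\min_qB(q)-e^{-\rho}\max_k\bar w(s_k).$$

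By Lemma 6, this proves part 1 for $N\ge4$ and the first half of part 2.

*Part 1 for $N=3$.* For $S\ge1$ we have $e^{-\rho}\sqrt{\pi(S-1)\pi(S)}\le\pi(S)$, because $s_k<1$. Take $\pi=0$ outside its range. Summation by parts gives

$$G_3\ge2\sum_{M=0}^{3Q}\big(\pi(M)-\pi(M+1)\big)T_M,$$

with equality in the limit $\rho\to0$, where

$$T_M=\frac34B(0)+\sum_{S=1}^M\Big(\frac12\sum_iB(q_i(S))-\bar w(s_{\lfloor(S-1)/3\rfloor})\Big).$$

Put $a_k=b(1+s_k)$ and $a_k'=b(1-s_k)$, with $a_Q=0$. Then $a'_{-1}=a_0$ and $B(k)=a'_{k-1}+a_k$. Let $E_m=3\sum_{0\le k<m}(a_k+a'_k-1)$. Induction on $M$ gives

$$\begin{aligned}
T_{3m}&=E_m-\tfrac32a'_{m-1}+3a_m,\\
T_{3m+1}&=E_m-\tfrac12a'_{m-1}+\tfrac72a_m+\tfrac12a_{m+1}-1,\\
T_{3m+2}&=E_m+3a_m+\tfrac12(a_m+a'_m)+\tfrac32a_{m+1}-2 .
\end{aligned}$$

For $0\le k<Q$ we have $a_k>0.313$, $a'_k<1$ and $a_k+a'_k>1.1639$. Also $a_0>0.43$ and $E_m\ge0.4917\,m$. These bounds give:

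- $T_0,T_1,T_2>0.29$;
- $T_{3m+1}>0.08$ and $T_{3m+2}>0.01$ for $1\le m<Q$;
- $T_{3m}>E_{m-1}-0.79+3a_m$ for $1\le m\le Q$.

The last bound exceeds $0.14$ when $m<Q$. When $m=Q$ it exceeds $0.19$, because $Q\ge3$. Hence $G_3\ge0.02\,\pi(0)\ge0.02/(6Q+1)$.

*The second half of part 2.* Put $\nu(q)=\pi(2q)+\frac12\pi(2q-1)+\frac12\pi(2q+1)$. This is even and nonincreasing in $|q|$. The first term of (4) therefore satisfies

$$\sum_k\big[\nu(k)b(1+s_k)+\nu(k+1)b(1-s_k)\big]\le\sum_k\big(\nu(k)+\nu(k+1)\big)\bar b(s_k).$$

Put $t=2\rho s_k$. Since $s_k$ increases in $k$, we have $\pi(2k+1+j)\le\pi(2k+1)e^{-jt}$ for $|j|\le2$, with equality for $|j|\le1$. Thus

$$\nu(k)+\nu(k+1)\le\pi(2k+1)(1+2\cosh t+\cosh2t)=4\pi(2k+1)\cosh t\,\cosh^2(t/2).$$

Level $k$ contributes $2e^{-\rho}\pi(2k+1)\cosh(t/2)\,(1+\bar b(s_k))$ to the subtracted term of (4). The ratio of the positive to the negative contribution is at most

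$$\frac{2\bar b(1)}{1+\bar b(1)}\,e^{\rho}\cosh(2\rho)\cosh\rho .$$

For $\rho\le1/7$ this is below $0.97$.

*Part 3.* We have $\beta\le Q^{-2}$, so (9) with $M=\lfloor\sqrt Q\rfloor$ gives $\mu\to2$. By (8), $s_k\to0$ for each fixed $k$. Hence $\max_S\pi(S)=\pi(0)\to0$. With $s_Q=\infty$, telescoping gives

$$\sum_{S\ge0}\pi(S)\big(1-e^{-2\rho s_{\lfloor S/2\rfloor}}\big)=\pi(0).$$

By symmetry, $s_{\lfloor S/2\rfloor}\to0$ in $\pi$-probability. The same holds for the two neighbouring indices, because $s_k$ is monotone and the atoms of $\pi$ vanish. Now use $\sqrt{\pi(S)\pi(S+1)}=\pi(S)e^{-\rho s_{\lfloor S/2\rfloor}}$ and bounded convergence in (4). All the estimates are uniform over the stated ranges. ∎

### A.6. Proof of Lemma 11

With $\sigma=n^{-1/10}$, define

$$\underline z_n=-\sigma\ln\sum_i\frac{J^i_n}{n}\,e^{-z^i_n/\sigma},\qquad f_i=e^{-(z^i_n-\min_jz^j_n)/\sigma},\qquad \mathcal J=\sum_if_iJ^i_n .$$

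By Lemma 7, $\underline z_n=\min_iz^i_n+O(\sigma\ln\ln n)$ and $\mathcal J\le Cn$. Three quantities change over a window.

- Each $J^i/n$ changes by a relative amount $O(L\ln^2n/n)$. This moves $\underline z$ by $O(\sigma L\ln^2n/n)$.
- The parameter $\sigma$ changes by $O(\sigma L/n)$, and $\partial_\sigma\underline z=O(\ln n)$.
- Each $z^i$ changes by $O(n^{-1/3}\ln n)$. The error in linearising $\underline z$ in these changes is $O(n^{-2/3}\ln^2n/\sigma)$.

All three errors are $o(L/n)$. Therefore

$$\mathcal J\,(\underline z_{n+L}-\underline z_n)=\sum_if_iJ^i_n(z^i_{n+L}-z^i_n)+o(L)=\sum_if_i\,\Xi^i+o(L).$$

The last step uses Lemma 7 for the makers with $\kappa^i_n\le\bar K-\varepsilon/2$. For the others, $f_i$ is smaller than every power of $1/n$.

Order the makers by increasing $z^i_n$ and put $f_{N+1}=0$. Then

$$\sum_if_i\,\Xi^i=\sum_{k=1}^N(f_k-f_{k+1})\,\Xi^{\{1,\dots,k\}} .$$

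The weights are nonnegative and sum to $1$. If $\{1,\dots,k\}$ is not a bottom cluster, then either $z^{k+1}_n-z^k_n<n^{-1/5}$ or $z^k_n-z^1_n>n^{-1/20}$. In both cases its weight is $o(1)$. Since $\Xi^i=O(L)$, we may discard these sets and renormalise the weights.

Applying the construction to $-z$ gives $\overline z$. ∎

## References

1. M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance* 8 (2008).
2. J. Baek, V. F. Farias and F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.
3. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
4. R. Boyce, M. Herdegen and L. Sánchez-Betancourt. Market making with exogenous competition. arXiv:2407.17393.
5. R. Boyce and E. Neuman. Competition in dealer markets with internalisation and externalisation. arXiv:2606.06413.
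6. J. Cao, D. Šiška, L. Szpruch and T. Treetanthiploet. Logarithmic regret in the ergodic Avellaneda–Stoikov market making model. arXiv:2409.02025.
7. R. Cont and W. Xiong. Dynamics of market making algorithms in dealer markets: learning and tacit collusion. *Mathematical Finance* 34 (2024).
8. W. L. Cooper, T. Homem-de-Mello and A. J. Kleywegt. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research* 63 (2015).
9. M. Dufwenberg and U. Gneezy. Price competition and market concentration: an experimental study. *International Journal of Industrial Organization* 18 (2000).
10. I. Esponda and D. Pouzo. Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica* 84 (2016).
11. S. Foss and N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems* 29 (1998).
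12. O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. *Mathematics and Financial Economics* 7 (2013).
13. T. Ho and H. R. Stoll. The dynamics of dealer markets under competition. *Journal of Finance* 38 (1983).
14. J. Luo and H. Zheng. Dynamic equilibrium of market making with price competition. *Dynamic Games and Applications* 11 (2021).
15. A. Maiti, J. Liu, K. Jamieson and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.
16. M. Onger and L. Foscari. Equilibria and learning in competitive market making. arXiv:2610.30891.
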